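# Incremental Majorization-Minimization for multiclass SVMs: one shuffle removes the dependence on the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental Majorization-Minimization (MM) algorithm of Camellini, Chouzenoux, Franchini, Pesquet and Porta trains a smooth Weston-Watkins support vector machine (SVM) by cycling through $m$ fixed blocks of data. Each block gradient is scaled using the curvature of the full-batch majorant. We ask how much loss is paid for this splitting if the unit step of batch MM is kept, and we answer for convex losses and a fixed scaling matrix. In an arbitrary order, the worst ratio of limiting loss to optimal loss is $(1+o(1))(\ln m/\pi)^2$. If the order is drawn at random once and then reused, the expected ratio is at most an absolute constant. We also obtain a finite-time bound with no factor depending on $m$, the dimension, or the conditioning. The triangular matrix that governs an epoch can have norm of order $\ln m$ in every order, so the proof instead estimates its action along the trajectory. As a special case, we improve the complexity bounds for shuffle-once stochastic gradient descent with linear predictors.

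**Keywords:** Majorization-minimization, incremental minimization, support vector machine, single shuffle, triangular truncation

## 1 Introduction

This work concerns the price of making an MM algorithm incremental. Camellini et al. [4] minimize a regularized, smooth Weston-Watkins loss $\Phi$ using a quadratic majorant with curvature matrix $A$. Their batch iteration $\theta\leftarrow\theta-A^{-1}\nabla\Phi(\theta)$ has no step-size to tune. For large datasets they write $\Phi=\Phi_1+\dots+\Phi_m$, according to a partition chosen once, and cycle through the steps $\theta\leftarrow\theta-\gamma_tA^{-1}\nabla\Phi_i(\theta)$.

Their convergence theorem requires $\gamma_t\to0$ and gives no rate. The constants in its proof depend on $m$ and on the data. In their experiments, however, runs started with $\gamma_0=1$ produce almost the same loss curves for $m=3$, $10$ and $100$ [4, Figure 3].

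This suggests a question. *If the unit MM step is kept, by what factor can splitting the data into $m$ blocks increase the final loss?* Since $A$ adapts to the data, one may hope for an answer that holds for all datasets at once.

**Contributions.** We treat convex losses and a scaling matrix that is the same in every epoch. This is the iteration of [4] for the quadratic penalty, and a fixed-curvature variant for other convex penalties. *(i)* After one random shuffle, we prove a convergence bound with no factor depending on $m$ (Theorem 1). *(ii)* At unit step, it follows that the expected relative excess loss in the limit is at most a constant times the largest leverage of a single example, for every $m$ (Corollary 1). *(iii)* For an arbitrary order and a constant step $\gamma\in(0,2)$, we show that the worst loss ratio is asymptotically $\big(\gamma\ln m/(\pi(2-\gamma))\big)^2$. Squared-hinge SVMs attain this value for any number of classes (Theorem 2).

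**Related works.** Constant-step incremental methods typically approach a limit cycle, which shrinks to a minimizer as the step vanishes [2, 5]. We know of no earlier determination of the worst loss ratio on that cycle.

For a single shuffle, Mishchenko et al. [11] proved convex rates in terms of the largest smoothness constant of a component. Liu and Zhou [9] treated the last iterate. The closest result to Theorem 1 is that of Cai et al. [3], who view an epoch as a cyclic dual update and obtain data-dependent constants. We use the same viewpoint, and Remark 2 compares the bounds. Liu [8] obtains better rates for large steps when a fresh permutation is drawn in each epoch, which the algorithm of [4] does not do.

For consistent linear systems, the effect of a cyclic order is classically measured by the norm of the triangular part of a Gram matrix. This costs a logarithm of the size or rank [12, 13, 14], and Oswald [12] showed that the logarithm is necessary. Oswald and Zhou [13] removed it for fresh permutations and for one well-chosen permutation. For a single random permutation, they proposed estimating the expected norm of the triangular part. In our setting that route cannot remove the logarithm (Remark 3). We combine the usual dyadic splitting of a triangular matrix with resampling and a weighted energy estimate in the spirit of Combes and Thomas [6].

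Section 2 sets up the problem and writes an epoch in matrix form. Section 3 treats a single shuffle, Section 4 treats arbitrary orders, and Section 5 concludes.

## 2 Problem formulation

### 2.1 The smooth Weston-Watkins problem

Consider $K$ examples $\mathbf x_k\in\mathbb R^n$ with labels $q_k^*\in\{1,\dots,Q\}$, with every class represented. The parameter is $\theta=(W,b)\in\mathbb R^d$, where $d=Q(n+1)$. Let $L_k\theta$ be the vector of margins $(w_{q_k^*}-w_q)^\top\mathbf x_k+b_{q_k^*}-b_q$ for $q\ne q_k^*$. Set

$$\mathcal L_k(\theta)=\sum_{q\ne q_k^*}\rho\big((L_k\theta)_q\big),\qquad f(W)=\lambda\sum_{q,j}\varphi(w_{q,j})+\frac\eta2\|W\|_{\rm F}^2,$$

with $\lambda\ge0$ and $\eta>0$. The functions $\rho$ and $\varphi$ are convex and nonnegative, and their derivatives are Lipschitz with constants $\beta$ and $a$. We assume that $\varphi$ is even and that $\rho(v)\to+\infty$ as $v\to-\infty$. This covers the squared hinge loss, the logistic loss and the hyperbolic potential.

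Given a partition into blocks $\mathbb K_1,\dots,\mathbb K_m$ of size $N$, the objective is

$$\Phi=\sum_{i=1}^m\Phi_i,\qquad \Phi_i=\sum_{k\in\mathbb K_i}\mathcal L_k+\frac fm. \tag{1}$$

For some $\varepsilon>0$, the scaling matrix is

$$A=\beta\sum_{k=1}^KL_k^\top L_k+\operatorname{Diag}\big((\lambda a+\eta)I_{Qn},\ \varepsilon I_Q\big). \tag{2}$$

When $\lambda=0$, this is the matrix of [4]. When $\lambda>0$, that paper replaces $a$ by the weights $\varphi'(w_{q,j})/w_{q,j}\in[0,a]$, recomputed in each epoch. Remark 4 returns to this case.

### 2.2 The incremental algorithm

Our upper bounds use only the following structure.

**Assumption 1.**

1. $\Phi_i(\theta)=F_i(B_i\theta)$, where $B_i$ is a matrix and $F_i$ is convex and nonnegative with a $1$-Lipschitz gradient.
2. $A$ is positive definite and $\sum_iB_i^\top B_i\preceq A$.
3. The vectors $B_i\theta$ are bounded on every sublevel set of $\Phi$.

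For (1)-(2), let $B_i\theta$ stack the vectors $\sqrt\beta L_k\theta$, $k\in\mathbb K_i$, and $\sqrt{(\lambda a+\eta)/m}\,\operatorname{vec}W$. The first two conditions follow directly. On a sublevel set, $W$ is bounded and all margins are bounded below. Hence every difference $b_p-b_q$ is bounded, which gives the third condition.

Under Assumption 1 there is a minimizer $\theta^*$, with value $\Phi^*$. Define

$$\Lambda=\max_i\|B_iA^{-1/2}\|^2\le1,\qquad \sigma^2=\sum_{i=1}^m\|\nabla\Phi_i(\theta^*)\|_{A^{-1}}^2 .$$

**Algorithm 1 (incremental MM with a fixed majorant).** Choose $\theta^{(0)}$ and an order of the blocks. In epoch $t=0,1,\dots$, start from $\omega=\theta^{(t)}$ and perform

$$\omega\leftarrow\omega-\gamma_tA^{-1}\nabla\Phi_i(\omega)$$

for each block $i$ in that order. The result is $\theta^{(t+1)}$.

Throughout, the steps are deterministic and satisfy $0<\gamma_t\le\gamma$ with $\gamma\Lambda<2$. We write

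$$c=1-\frac{\gamma\Lambda}2,\qquad \mu=1+\frac\gamma{2c}.$$

If $\gamma\le1$, then $c\ge1/2$ and $\mu\le2$ for every dataset.

### 2.3 Matrix formulation of an epoch

Use the variable $x=A^{1/2}\theta$. Let $V$ stack the matrices $V_i=B_iA^{-1/2}$, and let $F(z)=\sum_iF_i(z_i)$, so that $\Phi(\theta)=F(Vx)$. We recall the standard inequalities

$$\tfrac12\|\nabla F(y)-\nabla F(z)\|^2\le F(y)-F(z)-\langle\nabla F(z),y-z\rangle\le\tfrac12\|y-z\|^2. \tag{3}$$

They imply that $\nabla F$ is $1$-cocoercive. Since $F\ge0$, they also give $\|\nabla F(z)\|^2\le2F(z)$.

The Gram matrix $G=VV^\top$ has blocks $G_{ik}=V_iV_k^\top$ and satisfies $0\preceq G\preceq I$. Its block diagonal $D$ has norm $\Lambda$. Put $x^*=A^{1/2}\theta^*$, $z^*=Vx^*$ and $g^*=\nabla F(z^*)$. Then

$$V^\top g^*=0,\qquad \|Dg^*\|^2\le\langle g^*,Dg^*\rangle=\sigma^2\le2\Lambda\Phi^*. \tag{4}$$

Let $T_{ik}=G_{ik}$ if block $k$ is visited before block $i$, and $T_{ik}=0$ otherwise. We have

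$$T=\tfrac12(G-D)+S,\qquad S=\tfrac12(T-T^\top).$$

Thus the order enters only through the skew-symmetric matrix $S$.

Consider an epoch from $x$ to $x^+$ with step $\gamma_t$. Let $z_i$ be the point at which $\nabla F_i$ is evaluated. Then

$$z=Vx-\gamma_tTg,\qquad g=\nabla F(z),\qquad x^+=x-\gamma_tV^\top g,$$

and consequently

$$z=V\,\frac{x+x^+}2+\frac{\gamma_t}2Dg-\gamma_tSg. \tag{5}$$

We call $g$ the *dual vector* of the epoch.

**Lemma 1.** *Let $h=g-g^*$ and $\Delta=(\|x-x^*\|^2-\|x^+-x^*\|^2)/(2\gamma_t)$. Then*

$$c\|h\|^2\le\Delta+\gamma_t\|h\|\,\|Tg^*\|, \tag{6}$$

$$F(Vx^+)-\Phi^*\le\Delta+\frac{\gamma_t^2}2\|(G-T)g\|^2. \tag{7}$$

*Let primes denote another epoch with the same step, possibly in another order. Then*

$$c\|g-g'\|^2\le\frac{\|x-x'\|^2-\|x^+-x'^+\|^2}{2\gamma_t}+\gamma_t\big(\langle g',Sg\rangle+\langle g,S'g'\rangle\big). \tag{8}$$

*Proof.* Insert (5) into $\|g-g'\|^2\le\langle g-g',z-z'\rangle$. The midpoint terms give the difference of squared distances, because $\gamma_tV^\top g=x-x^+$. The terms in $D$ contribute at most $(1-c)\|g-g'\|^2$. Since $\langle g,Sg\rangle=\langle g',S'g'\rangle=0$, we obtain (8).

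In the same way, using $Tg^*=(S-D/2)g^*$,

$$\|h\|^2\le\langle h,z-z^*\rangle=\Delta+\frac{\gamma_t}2\langle h,Dh\rangle-\gamma_t\langle h,Tg^*\rangle .$$

This proves (6). Finally, let $y=Vx^+=z-\gamma_t(G-T)g$. By (3) and convexity,

$$F(y)\le F(z^*)+\langle g,y-z^*\rangle+\tfrac12\|y-z\|^2 .$$

Here $\langle g,y-z^*\rangle=\langle x-x^+,x^+-x^*\rangle/\gamma_t\le\Delta$, which proves (7). ∎

**Proposition 1.** *If $\gamma_t\equiv\gamma$, then for every order and every starting point, $\theta^{(t)}$ converges to a fixed point $\theta^{(\infty)}$ of the epoch map. For a given order, all fixed points have the same dual vector.*

The proof is a standard fixed-point argument and is given in the Appendix.

## 3 Incremental MM after a single shuffle

### 3.1 Convergence results

**Theorem 1.** *Suppose that Assumption 1 holds. Let the order be uniformly random and the same in all epochs. Let $\theta^{(0)}$ be deterministic. For $\tau\ge1$, put*

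$$r=\|\theta^{(0)}-\theta^*\|_A,\qquad \sigma_\tau=\sigma\Big(\sum_{t<\tau}\gamma_t^3\Big)^{1/2}.$$

*Then*

$$\sum_{t<\tau}\gamma_t\,\mathbb E\big[\Phi(\theta^{(t+1)})-\Phi^*\big]\le\frac{r^2}2+9\mu^2\Big(\frac{\gamma r}{2\sqrt c}+\mu\sigma_\tau\Big)^2. \tag{9}$$

*In particular, for a constant step $\gamma\le1$,*

$$\frac1\tau\sum_{t=1}^\tau\mathbb E\big[\Phi(\theta^{(t)})-\Phi^*\big]\le\frac{37r^2}{\gamma\tau}+288\gamma^2\sigma^2. \tag{10}$$

Up to its constant, the first term in (10) is the usual bound for batch MM. The second term controls the limit.

**Corollary 1.** *With a constant step and a uniformly random order,*

$$\mathbb E\,\Phi(\theta^{(\infty)})\le\Phi^*+9\mu^4\gamma^2\sigma^2 , \tag{11}$$

*even if the starting point depends on the order.*

*For problem (1)-(2), suppose that the examples are shuffled once and then cut into $m$ consecutive blocks. For every $\gamma\le1$ and every $m$ dividing $K$,*

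$$\mathbb E\,\Phi(\theta^{(\infty)})\le(1+288\gamma^2\Lambda_0)\,\Phi^*,\qquad \Lambda_0=\max_k\beta\|L_kA^{-1}L_k^\top\|\le1. \tag{12}$$

The leverages $\beta\|L_kA^{-1}L_k^\top\|$ sum to at most $d$. When they are of comparable size, the unit step therefore has relative error $O(d/K)$, whatever the number of blocks. The corollary also allows the order-dependent warm-up used in [4].

By (7), the main task is to bound $Sg$. The difficulty is that $g$ depends on the same random order as $S$, so it could align with the directions in which $S$ is large.

### 3.2 Dyadic decomposition of the order

Give each block $i$ an infinite string $(\epsilon_{i,l})_{l\ge1}$ of independent uniform signs. Sorting the strings lexicographically produces a uniform order. Let $\mathcal F_j$ be generated by the first $j$ signs of all strings, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$.

Let $G^{[j]}$ retain the block $G_{ik}$ when strings $i$ and $k$ agree in their first $j$ signs, and set the other blocks to zero. Define

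$$E_l=\operatorname{Diag}(\epsilon_{i,l}I)_{i},\qquad S_l=\tfrac14\big(E_lG^{[l-1]}-G^{[l-1]}E_l\big).$$

The matrix $S_l$ consists of those blocks of $S$ whose two strings first differ at position $l$. Hence $S=\sum_lS_l$. This sum is almost surely finite, and its partial sums are uniformly bounded. Moreover, $S_l$ is $\mathcal F_l$-measurable and $\mathbb E_{l-1}S_l=0$.

Set $\kappa_s=\frac14\,2^{-(s-1)/2}$ for $s\ge1$. Summing geometric series gives

$$\sum_s\kappa_s<1,\qquad\sum_ss\kappa_s<3,\qquad\sum_s\kappa_s^2=\tfrac18. \tag{13}$$

**Lemma 2.** *We have $\|S_l\|\le1/4$. If $u$ is square-integrable and $\mathcal F_j$-measurable, and $l>j$, then*

$$\mathbb E\|S_lu\|^2\le\kappa_{l-j}^2\,\mathbb E\|u\|^2 .$$

*Furthermore, $\mathbb E\|S_lg^*\|^2\le2\kappa_l^2\sigma^2$ and $\mathbb E\|Tg^*\|^2\le\sigma^2/2$.*

*Proof.* The matrix $G^{[j]}$ is a direct sum of principal submatrices of $G$, so $0\preceq G^{[j]}\preceq I$. Subtracting $I/2$ from $G^{[l-1]}$ does not change $S_l$. This gives $\|S_l\|\le1/4$.

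Let $C=G^{[l-1]}-D$, and let $P_k$ be the projection onto block $k$. Then

$$4S_lu=\sum_k\epsilon_{k,l}\,(P_kCu-CP_ku).$$

The vectors $P_kCu$ and $CP_ku$ are orthogonal because $C_{kk}=0$. Therefore

$$16\,\mathbb E_{l-1}\|S_lu\|^2=\|Cu\|^2+\sum_{i\ne k}\|C_{ik}u_k\|^2 .$$

For $i\ne k$ we have $C_{ik}=\chi_{ik}G^{[j]}_{ik}$, where $\chi_{ik}$ indicates that the two strings agree at positions $j+1,\dots,l-1$. For fixed $i$, these indicators are independent Bernoulli variables with mean $p=2^{1-(l-j)}$. They are also independent of $\mathcal F_j$. It follows that

$$16\,\mathbb E_j\|S_lu\|^2=p^2\|(G^{[j]}-D)u\|^2+(2p-p^2)\sum_{i\ne k}\|G^{[j]}_{ik}u_k\|^2. \tag{14}$$

Since $G^2\preceq G$, the last sum is at most

$$\sum_k\big(\|GP_ku\|^2-\|G_{kk}u_k\|^2\big)\le\langle u,(D-D^2)u\rangle\le\tfrac14\|u\|^2 .$$

If $p\le1/2$, the right side of (14) is thus at most $(3p^2/4+p/2)\|u\|^2\le p\|u\|^2$, as required. If $p=1$, use $\|S_l\|\le1/4$.

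Now take $j=0$ and $u=g^*$. By (4), the right side of (14) is at most

$$p^2\|Dg^*\|^2+(2p-p^2)(\sigma^2-\|Dg^*\|^2)\le2p\sigma^2 .$$

Finally, the terms of $Tg^*=-Dg^*/2+\sum_lS_lg^*$ are orthogonal in $L^2$. By (13), $\mathbb E\|Tg^*\|^2\le\sigma^2/4+\sigma^2/4$. ∎

### 3.3 An estimate along the trajectory

Let $\mathcal H$ be the Hilbert space of square-integrable sequences $u=(u_t)_{t<\tau}$ of functions of the signs, with

$$\langle u,v\rangle_{\mathcal H}=\sum_{t<\tau}\gamma_t^3\,\mathbb E\langle u_t,v_t\rangle .$$

Matrices and conditional expectations act term by term. The operator $S$ is bounded and skew-adjoint on $\mathcal H$. The operators $\partial_0=\mathbb E_0$ and $\partial_j=\mathbb E_j-\mathbb E_{j-1}$, $j\ge1$, are mutually orthogonal projections whose sum is the identity.

For the rest of this section, $g=(g_t)_{t<\tau}$ is the sequence of dual vectors of the run, and $h_t=g_t-g^*$.

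**Proposition 2.** *Under the assumptions of Theorem 1,*

$$\|Sg\|_{\mathcal H}\le(3\mu-1)\big(\|h\|_{\mathcal H}+\sqrt2\,\sigma_\tau\big).$$

*Proof.* Put $\alpha_0=\|\partial_0h\|_{\mathcal H}+\sqrt2\sigma_\tau$. For $j\ge1$, put $\alpha_j=\|\partial_jg\|_{\mathcal H}=\|\partial_jh\|_{\mathcal H}$. Then

$$\|\alpha\|_2\le\|h\|_{\mathcal H}+\sqrt2\sigma_\tau .$$

*Step 1: distant levels interact weakly.* We claim that for every $v\in\mathcal H$,

$$|\langle\partial_lv,S\partial_jg\rangle_{\mathcal H}|\le\|\partial_lv\|_{\mathcal H}\,\alpha_j\times\begin{cases}\kappa_{|l-j|},&l\ne j,\\ j/4,&l=j.\end{cases} \tag{15}$$

For $s\le j$, the vector $S_s\partial_jg$ is $\mathcal F_j$-measurable. For $s>j$, it lies in the range of $\partial_s$. There are three cases.

- If $l>j$, only $S_l$ contributes, and Lemma 2 applies. When $j=0$, apply it to both terms of $\partial_0g=\partial_0h+g^*$.
- If $l=j$, only $S_1+\dots+S_j$ contributes, and its norm is at most $j/4$.
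- If $l<j$, skew-adjointness and the same reasoning give the value $-\langle S_j\partial_lv,\partial_jg\rangle_{\mathcal H}$. Lemma 2 applies again.

*Step 2: resampling the fine levels.* Fix $J\ge0$. Keep the first $J$ signs of every string, redraw all later signs independently, and run the algorithm from $\theta^{(0)}$ in the new order. Denote this run by primes.

Multiply (8) by $\gamma_t$ and sum over $t$. The distances telescope and the initial distance is zero, so

$$c\sum_t\gamma_t\|g_t-g_t'\|^2\le\sum_t\gamma_t^2\big(\langle g_t',Sg_t\rangle+\langle g_t,S'g_t'\rangle\big).$$

Given $\mathcal F_J$, the two runs are independent and identically distributed. Hence $\mathbb E\|g_t-g_t'\|^2=2\,\mathbb E\|g_t-\mathbb E_Jg_t\|^2$. Each of the two inner products has expectation

$$\mathbb E\langle\mathbb E_Jg_t,Sg_t\rangle=-\mathbb E\langle g_t-\mathbb E_Jg_t,\ S\,\mathbb E_Jg_t\rangle .$$

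Let $\tilde\alpha_l^2=\sum_t\gamma_t\mathbb E\|\partial_lg_t\|^2$, so that $\alpha_l\le\gamma\tilde\alpha_l$ for $l\ge1$. Applying (15) to $v_t=g_t/\gamma_t$ gives

$$c\sum_{l>J}\tilde\alpha_l^2\le\sum_{j\le J<l}\kappa_{l-j}\,\alpha_j\tilde\alpha_l. \tag{16}$$

*Step 3: a weighted sum.* Let $X^2=\sum_ll^2\tilde\alpha_l^2$. This is finite. Indeed, $g$ takes finitely many values, and $\partial_lg$ vanishes when the first $l-1$ signs already distinguish all strings. That event fails with probability at most $m^22^{-l}$.

Multiply (16) by $2J+1$ and sum over $J\ge0$. Using $l^2-j^2\le2l(l-j)$, Young's convolution inequality and (13), we get

$$cX^2\le\sum_{j<l}(l^2-j^2)\kappa_{l-j}\alpha_j\tilde\alpha_l\le2\sum_{j<l}(l-j)\kappa_{l-j}\,\alpha_j\,(l\tilde\alpha_l)\le6\|\alpha\|_2X .$$

Consequently,

$$\Big(\sum_jj^2\alpha_j^2\Big)^{1/2}\le\gamma X\le\frac{6\gamma}c\|\alpha\|_2. \tag{17}$$

*Step 4: conclusion.* Let $\|v\|_{\mathcal H}=1$ and sum (15) over $l$ and $j$. By (17), the diagonal terms contribute at most $\frac{3\gamma}{2c}\|\alpha\|_2$. By Young's inequality and (13), the other terms contribute at most $2\|\alpha\|_2$. Since $\frac{3\gamma}{2c}+2=3\mu-1$, the result follows. ∎

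### 3.4 Proofs of the convergence results

*Proof of Theorem 1.* Let $Y^2=\sum_{t<\tau}\gamma_t\mathbb E\|h_t\|^2$. Multiply (6) by $\gamma_t$, sum, and take expectations. The Cauchy-Schwarz inequality and Lemma 2 give

$$cY^2\le\frac{r^2}2+\frac{Y\sigma_\tau}{\sqrt2},\qquad\text{hence}\qquad Y\le\frac r{\sqrt{2c}}+\frac{\sigma_\tau}{\sqrt2\,c}.$$

Since $\|h\|_{\mathcal H}\le\gamma Y$,

$$\|h\|_{\mathcal H}+\sqrt2\sigma_\tau\le\sqrt2\Big(\frac{\gamma r}{2\sqrt c}+\mu\sigma_\tau\Big).$$

Next, $(G-T)g=\frac12(G+D)h+\frac12Dg^*-Sg$. By (4) and Proposition 2, its norm is at most $3\mu(\|h\|_{\mathcal H}+\sqrt2\sigma_\tau)$. Therefore

$$\tfrac12\|(G-T)g\|_{\mathcal H}^2\le9\mu^2\Big(\frac{\gamma r}{2\sqrt c}+\mu\sigma_\tau\Big)^2. \tag{18}$$

Multiplying (7) by $\gamma_t$, summing and taking expectations now proves (9). For $\gamma\le1$, the right side of (9) is at most

$$\frac{r^2}2+36\Big(\frac r{\sqrt2}+2\sigma_\tau\Big)^2\le37r^2+288\sigma_\tau^2,$$

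which gives (10). ∎

*Proof of Corollary 1.* Let $\bar g$ be the common dual vector of the fixed points for the given order. By (7), every fixed point has excess loss at most $\frac{\gamma^2}2\|(G-T)\bar g\|^2$.

Apply (18) to the run started at $\theta^*$, for which $r=0$. By Proposition 1, its dual vectors tend to $\bar g$ for each of the finitely many orders. Dividing by $\gamma\tau$ and letting $\tau\to\infty$ proves (11).

If the examples are shuffled, the order of the blocks is uniform conditionally on the unordered partition. So (11) applies conditionally, with $9\mu^4\le144$. The vectors $\xi_k=\nabla\mathcal L_k(\theta^*)+\nabla f(\theta^*)/K$ sum to zero, so they are the centered gradients of the examples. The variance formula for sampling without replacement gives

$$\mathbb E\sigma^2=\frac{K-N}{K-1}\sum_k\|\xi_k\|_{A^{-1}}^2\le\sum_k\|\nabla\mathcal L_k(\theta^*)\|_{A^{-1}}^2\le2\Lambda_0\Phi^* .$$

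The last step uses $(\rho')^2\le2\beta\rho$. This proves (12). ∎

**Remark 1.** For $\gamma\le1$, the term $\gamma^2\sigma^2$ in (11) is optimal up to a constant, for every $m\ge2$. Take $\Phi_i(x)=\frac12(1-x_i)^2$ on the hyperplane $\sum_ix_i=0$ of $\mathbb R^m$, with $A=I$. Then $\Phi=(m+\|x\|^2)/2$ and $\sigma^2=m-1$. Put

$$\nu=\Big(1-\gamma\,\frac{m-1}{2m}\Big)^{-1},\qquad x_i=\frac{\gamma\nu}m\Big(i-\frac{m+1}2\Big).$$

In the natural order, each step shifts this vector cyclically, so it is a fixed point of the epoch. Its excess loss is $\gamma^2\nu^2(m^2-1)/(24m)\ge\gamma^2\sigma^2/24$. By symmetry, every order gives the same value.

**Remark 2.** Theorem 1 also applies without preconditioning. Let

$$L_{\rm full}=\Big\|\frac1m\sum_iB_i^\top B_i\Big\|,\qquad L_{\max}=\max_i\|B_i\|^2,\qquad\varsigma^2=\frac1m\sum_i\|\nabla\Phi_i(\theta^*)\|^2,$$

and let $r_0=\|\theta^{(0)}-\theta^*\|$. With $A=mL_{\rm full}I$, Algorithm 1 is shuffle-once stochastic gradient descent. After tuning $\gamma$ in (10), the averaged iterate has expected error at most $\delta\le L_{\rm full}r_0^2$ for $\Phi/m$ within

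$$O\Big(\frac{mL_{\rm full}\,r_0^2}\delta+\frac{\sqrt{mL_{\rm full}}\;\varsigma\,r_0^2}{\delta^{3/2}}\Big)$$

component gradient evaluations.

For one example per block, [3, Theorem 1] has $(\hat LL_{\max})^{1/2}$ in place of the first $L_{\rm full}$ and $L_{\max}$ in place of the second. Their constant $\hat L$ lies between $L_{\rm full}/3$ and $L_{\rm full}$; the lower bound follows by averaging its defining matrix over permutations. Both terms thus improve by a factor of order $(L_{\max}/L_{\rm full})^{1/2}$, which can reach $\sqrt m$. Inserting the deterministic bound on $\|T\|$ into Lemma 1 would give this gain only up to logarithmic factors.

## 4 Incremental MM in an arbitrary order

Without the shuffle, the loss ratio is unbounded. We determine its growth, including the leading constant.

**Theorem 2.** *(i) Under Assumption 1, for every order and every constant step with $\gamma\Lambda<2$,*

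$$\Phi(\theta^{(\infty)})\le\Big[1+\Big(\frac{\gamma\,(\ln m+6)}{\pi\,(2-\gamma\Lambda)}\Big)^2\Big]\Phi^* .$$

*(ii) Fix $\gamma\in(0,2)$ and $Q\ge2$. For each $m\ge3$ there is a problem (1)-(2) with the squared hinge loss, $\lambda=0$, at most $Qm$ features, and $m$ class-balanced blocks, for which the following holds. In the natural order and from every starting point,*

$$\Phi(\theta^{(\infty)})\ge(1-o(1))\Big(\frac{\gamma\ln m}{\pi(2-\gamma)}\Big)^2\Phi^*\qquad(m\to\infty).$$

*Proof of (i).* Let $g$ be the dual vector of a fixed point. Then $V^\top g=0$ and $\Delta=0$, so (7) gives

$$\Phi(\theta^{(\infty)})-\Phi^*\le\frac{\gamma^2}2\Big(\frac12+\|S\|\Big)^2\|g\|^2. \tag{19}$$

We first bound $\|g\|$. By (5), $\langle g,z-z^*\rangle=\frac\gamma2\langle g,Dg\rangle\le(1-c)\|g\|^2$. Hence (3) yields

$$\tfrac12\|g\|^2\le F(z)\le\Phi^*+(1-c)\|g\|^2-\tfrac12\|g-g^*\|^2,$$

and therefore

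$$c\|g\|^2\le\Phi^*+\|g\|\|g^*\|-\tfrac12\|g^*\|^2 .$$

Recall that $\|g^*\|\le\sqrt{2\Phi^*}$. If $\|g\|>\sqrt{2\Phi^*}$, the right side is increasing in $\|g^*\|$ on that range, so it is at most $\sqrt{2\Phi^*}\|g\|$. In all cases, $\|g\|\le\sqrt{2\Phi^*}/c$.

We next recall the classical estimate of $\|S\|$; see Mathias [10]. Number the blocks in their order of use and let $\omega_j=(2j-1)\pi/m$. For $|s|<m$,

$$\operatorname{sign}(s)=\frac1m\sum_{j=1}^m\cot(\omega_j/2)\sin(s\omega_j).$$

For $s\ge1$ this follows from $\cot(\omega/2)\sin s\omega=1+2\sum_{0<l<s}\cos l\omega+\cos s\omega$, and both sides are odd in $s$.

The matrix with blocks $\sin((i-k)\omega_j)G_{ik}$ is the entrywise imaginary part of a unitary conjugate of $G-I/2$. Its norm is thus at most $1/2$. Since $S_{ik}=\frac12\operatorname{sign}(i-k)G_{ik}$,

$$\|S\|\le\frac1{4m}\sum_{j=1}^m|\cot(\omega_j/2)|\le\frac1\pi\sum_{1\le j\le m/2}\frac1{2j-1}\le\frac{2+\ln m}{2\pi}.$$

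Insert both bounds into (19) and use $2+\pi<6$. ∎

The lower bound uses blocks that are rotations of one another, a device also found in [7, 13]. Here the rotation has many frequencies, and their contributions form a harmonic sum.

*Proof of (ii).* Number the blocks $0,\dots,m-1$.

*Step 1: a least-squares cycle.* Let $J=\lfloor(m-1)/2\rfloor$ and $J_0=\lfloor J/\ln m\rfloor$. Regard $\mathcal X=\mathbb R\times\mathbb C^J$ as a real Euclidean space, with coordinates indexed by $0,\dots,J$. Let $U$ fix coordinate $0$ and multiply coordinate $j$ by $\zeta_j=e^{2\pi\mathrm ij/m}$.

Define $u\in\mathcal X$ by $u_0=0$, $u_j=m^{-1/2}$ for $1\le j\le J_0$, and $u_j=(2/m)^{1/2}$ for $j>J_0$. Then $\|u\|^2=(2J-J_0)/m$ is less than $1$ and tends to $1$. Put

$$\nu=\frac1{1-\gamma\|u\|^2/2},\qquad y_j=\frac{\gamma\nu u_j}{\zeta_j-1}\quad(j\ge1),\qquad y_0=-\sum_{j=1}^{J_0}|y_j| .$$

Define $v\in\mathcal X$ by $v_0=m^{-1/2}$, $v_j=m^{-1/2}y_j/|y_j|$ for $1\le j\le J_0$, and $v_j=0$ otherwise.

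For $w,x\in\mathcal X$, Parseval's identity reads

$$\sum_{i=0}^{m-1}\langle U^iw,x\rangle^2=mw_0^2x_0^2+\frac m2\sum_{j\ge1}|w_j|^2|x_j|^2 .$$

It follows that the Hessians of the functions

$$\Psi_i(x)=\tfrac12\big(1-\langle U^iu,x\rangle\big)^2+\tfrac12\langle U^iv,x\rangle^2$$

sum to the identity.

Since $\operatorname{Re}(\zeta_j-1)^{-1}=-1/2$, we have $1-\langle u,y\rangle=\nu$. Also $\langle v,y\rangle=0$. Thus

$$y-\gamma\nabla\Psi_0(y)=y+\gamma\nu u=Uy .$$

By symmetry, step $i$ maps $U^iy$ to $U^{i+1}y$. As $U^m=I$, the vector $y$ is a fixed point of the epoch. Moreover,

$$\langle U^iv,y\rangle=m^{-1/2}\sum_{j=1}^{J_0}|y_j|\,(\operatorname{Re}\zeta_j^i-1)\le0. \tag{20}$$

Parseval's identity and $|\zeta_j-1|\le2\pi j/m$ give

$$\frac1m\sum_i\langle U^iv,y\rangle^2\ge\frac{y_0^2}m\ge\Big(\frac{\gamma\nu\ln(J_0+1)}{2\pi}\Big)^2=(1-o(1))\Big(\frac{\gamma\ln m}{\pi(2-\gamma)}\Big)^2. \tag{21}$$

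*Step 2: passing to the squared hinge.* For an integer $M\ge2$, let $\xi_1=\sqrt{M-1}$ and $\xi_2=\dots=\xi_M=-1/\sqrt{M-1}$. These numbers have mean $0$ and mean square $1$. Set

$$p_{i,s}=U^i(u+\xi_sv),\qquad \hat\Psi_i(x)=\frac1{2M}\sum_{s=1}^M\big(1-\langle p_{i,s},x\rangle\big)_+^2 .$$

At $x=U^iy$, every expression $1-\langle p_{i,s},x\rangle$ equals $\nu>0$. Hence $\hat\Psi_i=\Psi_i$ near $U^iy$, and $y$ remains a fixed point. We have $\sum_i\hat\Psi_i(0)=m/2$. Keeping only the terms with $s=1$ and using (20), we obtain

$$\liminf_{M\to\infty}\frac{\sum_i\hat\Psi_i(y)}{\sum_i\hat\Psi_i(0)}\ge\frac1m\sum_i\langle U^iv,y\rangle^2. \tag{22}$$

Fix $M$ so large that the ratio is at least the right side of (22) minus $1/m$.

*Step 3: the multiclass dataset.* Use the feature space $\mathbb R^Q\otimes\mathcal X$. For each $s$ and each class $q$, put into block $i$ the example $e_q\otimes p_{i,s}$ with label $q$. Consider the subspace of parameters

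$$b=0,\qquad w_q=(e_q-\mathbf 1/Q)\otimes x,\qquad x\in\mathcal X .$$

It consists exactly of the parameters that sum to zero over the classes and are invariant under simultaneous permutations of the classes and of the $Q$ copies of $\mathcal X$. Both $A$ and every $\nabla\Phi_i$ preserve these two properties. The algorithm therefore preserves the subspace.

On this subspace, all margins of the example $e_q\otimes p_{i,s}$ equal $\langle p_{i,s},x\rangle$, and $\|W\|_{\rm F}^2=(Q-1)\|x\|^2$. With $\beta=2$, $C_0=2MQ(Q-1)$ and $\eta'=\eta/(2MQ)$, this gives

$$\Phi_i=C_0\Big(\hat\Psi_i(x)+\frac{\eta'}{2m}\|x\|^2\Big),\qquad\|\theta\|_A^2=C_0(1+\eta')\|x\|^2 .$$

The update becomes

$$x\leftarrow x-\frac\gamma{1+\eta'}\Big(\nabla\hat\Psi_i(x)+\frac{\eta'}mx\Big).$$

The epoch map is smooth in $(x,\eta')$ near $(y,0)$. Its derivative in $x$ at that point is the product of the matrices $I-\gamma\nabla^2\Psi_i$. Each factor fixes $\ker\nabla^2\Psi_i$ and strictly shortens every other vector. The kernels intersect trivially, so the product has norm less than $1$.

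By the implicit function theorem, there are fixed points $y_\eta\to y$ as $\eta\to0$. Since $\Phi^*\le\Phi(0)$, inequalities (21) and (22) give the claimed bound at $y_\eta$ for small enough $\eta>0$.

Finally, every other fixed point has the same dual vector, by Proposition 1. At $y_\eta$, all margins in the first block are below $1$, where $\rho'$ is injective and nonzero. As $\eta>0$, the first block of the dual vector determines $W$ and all differences $b_p-b_q$. Thus every starting point leads to the same limiting loss. ∎

**Remark 3.** By (19) and the bound on $\|g\|$, these examples satisfy $\|T\|\ge\|S\|\ge(1-o(1))\ln m/(2\pi)$. Take the direct sum of $m!$ copies, with the blocks relabelled in all possible ways. The result satisfies Assumption 1 and has $\|T\|$ of order $\ln m$ *in every order*. Theorem 1 still holds for it, so the theorem cannot be obtained from an estimate of $\mathbb E\|T\|$.

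**Remark 4.** Part (i) also applies to fixed points of the reweighted algorithm of [4]. Let $\bar\theta$ be such a point, with scaling matrix $A(\bar\theta)$, and let $\vartheta=1+\lambda a/\eta$. Then $\bar\theta$ is a fixed point of Algorithm 1 with matrix $\vartheta A(\bar\theta)\succeq A$ and step $\vartheta\gamma$. If $m\ge\vartheta$, then $B_i^\top B_i\preceq A(\bar\theta)$, so the corresponding $\Lambda$ is at most $1/\vartheta$. For $\gamma<2$ we conclude that

$$\Phi(\bar\theta)\le\Big[1+\Big(\frac{\vartheta\gamma(\ln m+6)}{\pi(2-\gamma)}\Big)^2\Big]\Phi^* .$$

The proof of Theorem 1 does not extend in this way, because the reweighted matrix depends on the order.

## 5 Conclusions

For convex losses and a fixed majorant, incremental MM converges with the unit step of the batch method. Splitting the data into $m$ blocks multiplies the final loss by $(1+o(1))(\ln m/\pi)^2$ in the worst case. One shuffle reduces this to a constant in expectation, and to $1+O(d/K)$ when the examples have comparable leverage. The constants in the shuffled bounds have not been optimized. We leave open whether Theorem 1 holds when the half-quadratic weights are recomputed in each epoch, and whether it has an analogue for the nonconvex sigmoid loss.

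## Appendix: Proof of Proposition 1

We use three standard facts [1]. A gradient step of length $\gamma$ on a convex function with $\Lambda$-Lipschitz gradient is averaged nonexpansive if $\gamma\Lambda<2$. Compositions of averaged maps are averaged. In finite dimension, every orbit of an averaged map converges to a fixed point, provided one exists. It therefore suffices to find a fixed point of the epoch map $\mathcal T$.

For $0<\delta<1$, let $x_\delta$ be the fixed point of the contraction $x\mapsto\delta x^*+(1-\delta)\mathcal Tx$. Then

$$x_\delta-x^*=(1-\delta)(\mathcal Tx_\delta-x^*),$$

so the epoch started at $x_\delta$ has $\Delta\le0$. By (6), its dual vector is bounded independently of $\delta$. By (7) and Assumption 1, so is $V\mathcal Tx_\delta$. Furthermore,

$$\delta(\mathcal Tx_\delta-x^*)=\mathcal Tx_\delta-x_\delta\in\operatorname{ran}V^\top ,$$

and $V$ is injective on $\operatorname{ran}V^\top$. Hence $\mathcal Tx_\delta$ is bounded and $\mathcal Tx_\delta-x_\delta\to0$ as $\delta\to0$. Any cluster point of $x_\delta$ is a fixed point of $\mathcal T$.

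For two fixed points in the same order, the right side of (8) vanishes. Their dual vectors therefore coincide. ∎
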